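\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[a4paper, left=3cm, right=3cm, top=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\lopt}{\hat{\lambda}}
\newcommand{\ropt}{\hat{\rho}}
\newcommand{\lup}{\overline{\ell}_\mathrm{up}}
\newcommand{\llow}{\overline{\ell}_\mathrm{low}}

\begin{document}

\title{Optimal Restart Strategies from a Single Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers algorithms that succeed once a parameter \(\lambda\) reaches an unknown threshold, and that are restarted with growing \(\lambda\) until this happens. Sch\"onenberger and Beyer proved that multiplying \(\lambda\) by \(\rho > 1\), with either of two rounding rules, gives the asymptotic upper bound \(\rho + 1/(\rho - 1)\) for the relative loss. The best factor is \(\rho = 2\), with the value 3. Here, this theorem is derived by passing to the limit in one linear recurrence that every restart strategy satisfies. No sum is evaluated and no rounding errors are accumulated. The same argument shows that the bound is exact, gives the asymptotic lower bound, and proves that additive and power law strategies are strictly unbounded. The recurrence also yields a direct proof of the known fact that no strategy does better than 3, together with the case of equality.
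\end{abstract}

\section{Introduction} \label{sec:int}

Many optimization algorithms find the global optimum only if a parameter \(\lambda\), such as a population size, is large enough. Since the required value \(\lopt\) is rarely known, the algorithm is run repeatedly with growing \(\lambda\). Slow growth wastes resources on many failed runs, and fast growth wastes them on an oversized final run. A customary compromise is to double \(\lambda\), as was done for Evolution Strategies in \cite{AH05}.

In \cite{SB25}, Sch\"onenberger and Beyer justified this choice by comparing the wasted cost with \(\lopt\). Their main result (Theorems 10 and 11 there) concerns two ways of rounding a geometric sequence with factor \(\rho\) to integers. For both, the relative loss has the asymptotic upper bound \(\rho + 1/(\rho - 1)\), which takes its minimum 3 at \(\rho = 2\). The proof first constructs explicit bounds for the loss, by a geometric series with error terms for one rounding rule and by a separate induction for the other. Four more derivations give lower bounds for these two strategy types and for two others.

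The same model is known as \emph{online bidding}, where the competitive ratio is one plus the worst relative loss. In \cite[Lemmas 2 and 3]{CKNY08} two folklore facts are recorded. Doubling has ratio 4, which follows by summing a geometric series, and no deterministic strategy has a smaller ratio. The proof of the second fact, credited there to Azar, iterates an inequality for the quotient of consecutive partial sums until a contradiction appears. For an unrounded sequence with factor \(\rho\), the geometric series gives the familiar ratio \(\rho^2/(\rho - 1)\), see for example \cite[Proposition 5]{G26} in the setting of contract scheduling. This special case already takes only one line. The remaining work in the theorem of \cite{SB25} is due to the rounding, in particular to the rule under which each rounding error is multiplied again at all later restarts.

The proof given below avoids this work. The cost of the earlier runs, divided by the cost of the current run, satisfies a linear recurrence whose only coefficient is \(\lambda_{k+1}/\lambda_k\). In the limit the recurrence becomes the equation \(\rho U = U + 1\), and rounding does not change this equation. One short argument thus replaces Theorems 2--6 and 8 and both corollaries of \cite{SB25} in the proofs of its Theorems 9--12, and it gives exact values in place of bounds. The ingredients are classical. A scale-free quotient of partial sums is also the variable in Azar's proof, and its limit is an instance of the Stolz--Ces\`aro theorem. Neither that theorem nor any of the cited results is assumed here.

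Section~\ref{sec:RS} recalls the strategy types, and Section~\ref{sec:loss} introduces the loss function and the recurrence. The main theorem is proved in Section~\ref{sec:rloss}. Its proof is complete at the end of Section~\ref{sec:mult}, and the later subsections contain supplements. Section~\ref{sec:end} summarizes the results.

\section{Restart Strategies} \label{sec:RS}

The model and the terminology are those of \cite{SB25}. A run with parameter \(\lambda\) costs \(\lambda\) units, and it is successful exactly if \(\lambda \geq \lopt\). A \emph{restart strategy} (RS) is a non-decreasing sequence \(\R = (\lambda_0, \lambda_1, \lambda_2, \ldots)\) of positive integers that increases strictly from some index on.\footnote{Finitely many repetitions are allowed because \(\R^\times\) can repeat a value as long as \(\lambda_0 \rho^k (\rho - 1) < 1\).} Its values are tried in order until a run is successful. The threshold \(\lopt \geq \lambda_0\) is an integer. For an arbitrary start value \(\lambda_0\), the four \emph{strategy types} are
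\begin{align}
	\R^+ &: \quad \lambda_k = \lambda_0 + k\nu, && \nu \in \{1, 2, \ldots\},
	\\
	\R^* &: \quad \lambda_{k+1} = \lceil \rho \lambda_k \rceil, && \rho > 1,
	\\
	\R^\times &: \quad \lambda_k = \lceil \lambda_0 \rho^k \rceil, && \rho > 1,
	\\
	\R^\# &: \quad \lambda_k = \lceil \lambda_0 (k + 1)^\alpha \rceil, && \alpha \geq 1.
\end{align}
The numbers \(\nu\), \(\rho\), and \(\alpha\) are the \emph{restart parameters}. The types \(\R^*\) and \(\R^\times\) are called \emph{multiplicative}.

\section{The Loss Function} \label{sec:loss}

The \emph{loss} is the total cost minus the cost of a single run with \(\lopt\). Thus \(\Lo(\lambda_0) = 0\) and
\begin{align} \label{eq:loss}
	\Lo(\lopt) = \lambda_0 + \cdots + \lambda_{k+1} - \lopt \quad \textnormal{for} \quad \lambda_k < \lopt \leq \lambda_{k+1}.
\end{align}
It will be expressed through the two quotients
\begin{align}
	\rho_k := \frac{\lambda_{k+1}}{\lambda_k} \qquad \textnormal{and} \qquad u_k := \frac{\lambda_0 + \cdots + \lambda_{k-1}}{\lambda_k},
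\end{align}
where \(u_0 = 0\). For every RS it holds that
\begin{align} \label{eq:rec}
	\rho_k u_{k+1} = u_k + 1,
\end{align}
because both sides are equal to \((\lambda_0 + \cdots + \lambda_k)/\lambda_k\).

By (\ref{eq:loss}), the loss is a non-negative saw tooth function. On each non-empty interval \(\lambda_k < \lopt \leq \lambda_{k+1}\) it decreases from the first to the second of the values
\begin{align} \label{eq:corners}
	\Lo(\lambda_k + 1) = \lambda_k (u_k + \rho_k) - 1, \qquad \Lo(\lambda_{k+1}) = \lambda_{k+1} u_{k+1}.
\end{align}

\section{The Relative Loss Function} \label{sec:rloss}

The \emph{relative loss} is \(\ell(\lopt) := \Lo(\lopt)/\lopt\). It also decreases on each of these intervals, so its extreme values are found by dividing (\ref{eq:corners}) by \(\lambda_k + 1\) and by \(\lambda_{k+1}\), respectively. Since \(\lambda_k \rightarrow \infty\), it follows that
\begin{align} \label{eq:limits}
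	\lup := \limsup_{\lopt \rightarrow \infty} \ell(\lopt) = \limsup_{k \rightarrow \infty} \, (u_k + \rho_k), \qquad
	\llow := \liminf_{\lopt \rightarrow \infty} \ell(\lopt) = \liminf_{k \rightarrow \infty} u_k.
\end{align}

In \cite{SB25}, the limit of any function that bounds \(\ell\) from above is called an \emph{asymptotic upper bound}. The number \(\lup\) is the smallest such limit, and it belongs to the function \(\sup_{\mu \geq \lopt} \ell(\mu)\). In the same way, \(\llow\) is the largest \emph{asymptotic lower bound}. An RS is \emph{bounded} if \(\lup < \infty\) and \emph{strictly unbounded} if \(\llow = \infty\). A bounded strategy type is \emph{asymptotically optimal} if some restart parameter \(\ropt\) minimizes its asymptotic upper bound.

The following theorem covers all four strategy types.

\begin{theorem} \label{th:limit}
	Let \(\R\) be an RS with \(\rho_k \rightarrow \rho \in [1, \infty)\). Then, with the convention \(1/0 = \infty\),
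	\begin{align} \label{eq:values}
		\lup = \rho + \frac{1}{\rho - 1} \qquad \textnormal{and} \qquad \llow = \frac{1}{\rho - 1}.
	\end{align}
\end{theorem}

\begin{proof}
	By (\ref{eq:limits}) it suffices to show that \(u_k \rightarrow 1/(\rho - 1)\). Let \(U \in [0, \infty]\) be either the upper or the lower limit of \(u_k\). Taking this limit in (\ref{eq:rec}) gives
	\begin{align}
		\rho U = U + 1.
	\end{align}
	For \(\rho = 1\) this forces \(U = \infty\). For \(\rho > 1\) it forces \(U = 1/(\rho - 1)\), provided that \(u_k\) is bounded. To check this, choose \(M > 0\) and \(K\) such that \(\rho_k \geq 1 + 1/M\) for all \(k \geq K\), and enlarge \(M\) so that \(u_K \leq M\). For \(k \geq K\), the inequality \(u_k \leq M\) then implies \(u_{k+1} \leq (M + 1)/(1 + 1/M) = M\).
\end{proof}

\subsection{Optimal \(\rho\) of the \(\R^*\)-RS and the \(\R^\times\)-RS} \label{sec:mult}

The main theorem of \cite{SB25} is obtained by determining the limit of \(\rho_k\).

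\begin{theorem} \label{th:main}
	Let \(\R\) be the \(\R^*\)-RS or the \(\R^\times\)-RS with any start value \(\lambda_0\) and any \(\rho > 1\). Then \(\R\) is bounded and (\ref{eq:values}) holds. Both types are asymptotically optimal, with the unique optimal choice \(\ropt = 2\), for which \(\lup = 3\).
\end{theorem}

\begin{proof}
	Since \(\lceil x \rceil / x \rightarrow 1\) for \(x \rightarrow \infty\), both types satisfy \(\rho_k \rightarrow \rho\). Theorem~\ref{th:limit} gives (\ref{eq:values}), and
	\[
		\rho + \frac{1}{\rho - 1} = 3 + \frac{(\rho - 2)^2}{\rho - 1}. \qedhere
	\]
\end{proof}

Because (\ref{eq:values}) consists of equalities, \(\rho = 2\) minimizes the actual asymptotic worst case, and not only an estimate of it.

\subsection{Relative Loss of the \(\R^+\)-RS and the \(\R^\#\)-RS}

The other two strategy types, treated in Theorems 9 and 12 of \cite{SB25}, form the case \(\rho = 1\).

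\begin{corollary}
	The \(\R^+\)-RS and the \(\R^\#\)-RS are strictly unbounded for all restart parameters.
\end{corollary}

\begin{proof}
	It holds that \(\lambda_k \sim \nu k\) and \(\lambda_k \sim \lambda_0 k^\alpha\), respectively. Hence \(\rho_k \rightarrow 1\), and Theorem~\ref{th:limit} gives \(\llow = \infty\).
\end{proof}

\subsection{Relative Loss of an Arbitrary RS}

The recurrence remains useful if \(\rho_k\) has no limit. The inequality in the next theorem is the known lower bound for online bidding \cite[Lemma 3]{CKNY08}, stated for the upper limit. A passage to the limit takes the place of the iteration in Azar's proof, and it also settles the case of equality.

\begin{theorem} \label{th:all}
	Let \(\R\) be any RS. Then \(\lup \geq 3\), with equality if and only if \(\rho_k \rightarrow 2\).
\end{theorem}

\begin{proof}
	Assume that \(\lup < \infty\). By (\ref{eq:limits}), \(u_k\) and \(\rho_k\) are bounded, and \(u_{k+1} \geq 1/\rho_k\) is bounded away from zero. From (\ref{eq:rec}) it follows that\footnote{With \(g_k = u_k/(1 + u_k)\), the reciprocal of (\ref{eq:prod}) is \((1 - g_k) g_{k+1}\). This is a chain sequence in the sense of Wall, for which the threshold \(1/4\) is classical \cite{C78}.}
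	\begin{align} \label{eq:prod}
		1 + u_k + \rho_k = (1 + u_k)\left(1 + \frac{1}{u_{k+1}}\right).
	\end{align}
	For \(U = \limsup u_k\), pass to indices with \(u_k \rightarrow U\). The second factor has a lower limit of at least \(1 + 1/U\), so that
	\begin{align} \label{eq:four}
		1 + \lup \geq (1 + U)\left(1 + \frac{1}{U}\right) = 4 + \frac{(U - 1)^2}{U}.
	\end{align}
	This proves \(\lup \geq 3\). For \(U = \liminf u_k\), pass instead to indices with \(u_{k+1} \rightarrow U\). The first factor has a lower limit of at least \(1 + U\), and (\ref{eq:four}) holds again. Therefore \(\lup = 3\) implies \(u_k \rightarrow 1\), and then \(\rho_k \rightarrow 2\) by (\ref{eq:rec}). The converse is contained in Theorem~\ref{th:limit}.
\end{proof}

\subsection{An Upper Bound for Finite \(\lopt\)}

The explicit upper bound of \cite[Theorem 3 and Corollary 1]{SB25} was not needed above. For completeness, it is recovered here for both types by one telescoping sum.

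\begin{theorem} \label{th:finite}
	Let \(\R\) be the \(\R^*\)-RS or the \(\R^\times\)-RS with \(\rho > 1\). Then it holds for all \(\lopt \geq \lambda_0\) that
	\begin{align} \label{eq:finite}
		\Lo(\lopt) < \lopt \left(\rho + \frac{1}{\rho - 1}\right) - \frac{\lambda_0}{\rho - 1} + \frac{\ln(\lopt/\lambda_0)}{\ln(\rho)}.
	\end{align}
	For the \(\R^*\)-RS the last term can be omitted.
\end{theorem}

\begin{proof}
	For \(\lopt = \lambda_0\) the claim reads \(0 < \rho\lambda_0\), so let \(\lambda_k < \lopt \leq \lambda_{k+1}\). Put \(x_j = \lambda_j\) for \(\R^*\) and \(x_j = \lambda_0 \rho^j\) for \(\R^\times\). In both cases \(\lambda_j = \lceil x_j \rceil\), \(\lambda_{j+1} = \lceil \rho x_j \rceil\), and \(x_{j+1} \geq \rho x_j\). The last inequality means that \(x_j \leq (x_{j+1} - x_j)/(\rho - 1)\). Therefore,
	\begin{align}
		\Lo(\lopt) \leq \sum_{j = 0}^{k - 1} \lambda_j + \lambda_{k+1} - 1 < \sum_{j = 0}^{k - 1} x_j + k + \rho x_k \leq \frac{x_k - \lambda_0}{\rho - 1} + k + \rho x_k.
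	\end{align}
	Now (\ref{eq:finite}) follows from \(\lambda_0 \rho^k \leq x_k < \lopt\). For \(\R^*\) the summand \(k\) is not needed, because \(\lambda_j = x_j\).
\end{proof}

In particular, doubling satisfies \(\ell(\lopt) < 3\) for every \(\lopt \geq \lambda_0\). By Theorem~\ref{th:all}, it thus also minimizes the supremum of \(\ell\) among all restart strategies.

\section{Conclusion and Outlook} \label{sec:end}

If the quotient of consecutive parameters converges to a finite limit \(\rho\), this limit alone determines both asymptotic bounds of the relative loss. In the worst case \(\rho + 1/(\rho - 1)\), the threshold lies just above the parameter of a failed run. The first term is then the relative cost of the successful run, and the second term is that of all runs before the last failure. This explains why the two rounding rules lead to the same optimum and why polynomial growth fails.

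In \cite{SB25} it was asked whether bounded strategy types other than the multiplicative ones exist. By Theorem~\ref{th:limit}, every RS with \(\rho_k \rightarrow \rho \in (1, \infty)\) is bounded. One example is given by the Fibonacci numbers. Another is \(\lambda_k = \lambda_0 (k + 1) 2^k\), which even attains the optimal value 3. Optimal sequences of this kind are familiar from searching on a line \cite{ADJ18}.

Only deterministic strategies and a sharp threshold have been considered. Randomization is known to lower the competitive ratio of online bidding from 4 to \(\mathrm{e}\) \cite{CKNY08}. It would be of interest to find a similarly simple recurrence for algorithms whose success probability rises gradually with \(\lambda\).

\begin{thebibliography}{9}

\bibitem{AH05}
A.~Auger and N.~Hansen.
A restart CMA evolution strategy with increasing population size.
In \emph{IEEE Congress on Evolutionary Computation}, pages 1769--1776, 2005.

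\bibitem{SB25}
L.~Sch\"onenberger and H.-G.~Beyer.
Optimal restart strategies for parameter-dependent optimization algorithms.
arXiv:2501.10173, 2025.

\bibitem{CKNY08}
M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E.~Young.
Incremental medians via online bidding.
\emph{Algorithmica}, 50(4):455--478, 2008.
Lemma numbers refer to the extended abstract, \emph{Oblivious medians via online bidding}, arXiv:cs/0504103.

\bibitem{G26}
Guo et al.
Are exponential schedules best on average?
arXiv:2605.09781, 2026.

\bibitem{C78}
T.~S.~Chihara.
\emph{An Introduction to Orthogonal Polynomials}.
Gordon and Breach, New York, 1978.

\bibitem{ADJ18}
S.~Angelopoulos, C.~D\"urr, and S.~Jin.
Best-of-two-worlds analysis of online search.
arXiv:1810.08109, 2018.

\end{thebibliography}

\end{document}
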